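\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bbs}{{\boldsymbol\beta}^*}
\newcommand{\X}{{\mathbf X}}
\newcommand{\y}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\barl}{\overline{\lambda}}
\newcommand{\TL}[1]{(\mathrm{TL}_{#1})}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gap}{\operatorname{gap}}
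\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The Trimmed Lasso and Separable Penalties:\\ Exact Criteria and Sharp Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertsimas, Copenhaver and Mazumder characterized when a trimmed Lasso estimator also solves a clipped Lasso problem with the same slope. Their criterion is discrete convexity of a sequence of optimal values. We extend this theorem from one penalty to all concave separable penalties, and we determine how badly its conclusion can fail.
\begin{enumerate}
\item A trimmed Lasso estimator is optimal for some concave separable penalty if and only if a two-dimensional table of optimal values is convex at one point. In that case a sum of two clipped Lasso penalties suffices. One clipped Lasso penalty need not.
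\item Every trimmed Lasso estimator is within $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac12\|\y\|_2^2$ of optimal for some clipped Lasso problem, where $\kappa$ is at most the condition number of the correlation matrix. The constant cannot be lowered even if the penalty may be an arbitrary function chosen after seeing the data.
\item If $\X'\X$ has condition number at most $K$, the slope inequalities in the convexity criterion always hold up to the factor $(\sqrt{K+1}+\sqrt K)^2(\sqrt{K+1}-1)^2$. This factor is best possible for every $K$.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse regression method can control model size by fixing a number of coefficients or by charging a price for each coefficient. The trimmed Lasso does the former, and most other penalties do the latter. This paper asks when the two mechanisms give the same estimator, and how far apart they can be when they do not.

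\subsubsection*{Context}

Let $\y\in\R^n$ be nonzero, let $\X\in\R^{n\times p}$ have nonzero columns $\x_1,\ldots,\x_p$, and write
$$L(\bb)=\tfrac12\|\y-\X\bb\|_2^2,\qquad L_0=L(\mb0).$$
By a \emph{penalty} we mean any function $\rho:[0,\infty)\to\R$ with $\rho(0)=0$. Its separable objective is
$$F_\rho(\bb)=L(\bb)+\sum_{l=1}^p\rho(|\beta_l|).$$
We say that $\rho$ \emph{produces} $\bb$ if $\bb$ is a global minimizer of $F_\rho$. A \emph{concave penalty} is one that is concave and nondecreasing; it may jump at zero. The Lasso, $\ell_0$, $\ell_q$ ($0<q<1$), SCAD, MCP and logarithmic penalties are all concave \cite{zhangzhang}. So is the \emph{clipped Lasso} penalty $\min\{\lambda t,\mu\}$ with slope $\lambda>0$ and cap $\mu\geq0$.

\subsection*{The trimmed Lasso and the clipped Lasso}

Order the entries of $\bb$ so that $|\beta_{(1)}|\geq\cdots\geq|\beta_{(p)}|$, and let $T_k(\bb)=\sum_{i>k}|\beta_{(i)}|$. The trimmed Lasso problem \cite{gotoh,bcm} and its optimal value are
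\begin{equation*}
z_k=\min_\bb\; L(\bb)+\lambda T_k(\bb).\tag{$\mathrm{TL}_{\lambda,k}$}
\end{equation*}
The dependence of $z_k$ on $\lambda>0$ is suppressed. Note that $L_0\geq z_0\geq\cdots\geq z_p\geq0$.

Bertsimas, Copenhaver and Mazumder \cite[Thm.~4.1]{bcm} showed that each clipped Lasso solution solves a trimmed Lasso problem. Their converse \cite[Thm.~4.2]{bcm} is the theorem that we improve. Let $\bbs$ solve $\TL{\lambda,\ell}$ and put $k=\min\{\ell,\|\bbs\|_0\}$. Apart from the treatment of ties (Observation \ref{obs:ties}), it says that a clipped Lasso penalty \emph{of slope $\lambda$} produces $\bbs$ if and only if
\begin{equation}\label{eqn:conv}
z_k\leq\frac{j-k}{j-i}\,z_i+\frac{k-i}{j-i}\,z_j\qquad\text{for all }0\leq i<k<j\leq p.
\end{equation}
They also gave an instance with $p=2$ in which \eqref{eqn:conv} fails.

When \eqref{eqn:conv} fails, this theorem leaves two questions open. Can some other separable penalty produce $\bbs$? And is $\bbs$ at least close to optimal for one?

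\subsection*{Related work}

\subsubsection*{The trimmed Lasso}
Later work has mainly concerned exactness and recovery. Amir, Basri and Nadler \cite{abn} proved exactness at local minimizers and gave sparse recovery guarantees. Yagishita and Gotoh \cite{yg} extended exactness to d-stationary points of a larger class of problems, and Yun et al.\ \cite{yun} studied support recovery. We know of no later extension of \cite[Thm.~4.2]{bcm}.

\subsubsection*{Constrained and penalized subset selection}
For large $\lambda$, the comparison above becomes the one between $\ell_0$-constrained and $\ell_0$-penalized least squares. Nikolova \cite{nikolova} described the relation between the global minimizers of these two problems completely; see also Soussen et al.\ \cite{soussen}. These descriptions, like \eqref{eqn:conv}, are in terms of optimal values and concern a single penalty. Zhang, Wainwright and Jordan \cite{zwj} treat a broad class of separable penalties, but for a different question, the prediction risk of local minima.

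\subsubsection*{Approximation bounds}
Perspective and Boolean relaxations with randomized rounding appear in \cite{pwe,dcl}, and one of our proofs builds on that idea. Askari, d'Aspremont and El Ghaoui \cite{askari} bound relaxation gaps in terms of the rank of $\X$, and Wei \cite{wei} gives eigenvalue guarantees for a diagonal relaxation. Das and Kempe \cite{daskempe} use eigenvalues to show that subset selection has approximately diminishing returns along nested sets. Optimal subsets of different sizes need not be nested, and our bounds have to compare such subsets.

\subsection*{What this paper is about}

We answer both questions. Our contributions are as follows.
\begin{enumerate}
\item We give a necessary and sufficient condition for a trimmed Lasso solution to be produced by any concave penalty at all (Theorem \ref{thm:concave}). The criterion \eqref{eqn:conv} is recovered for the subclass $\rho(t)\leq\lambda t$.

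\item We find the worst-case suboptimality of a trimmed Lasso solution for the best separable penalty, with no restriction on that penalty (Theorems \ref{thm:upper} and \ref{thm:lower}). The clipped Lasso attains this minimax value.

\item We show that the decrements $z_{k-1}-z_k$ can grow with $k$ by at most an explicit factor, asymptotic to $4K^2$ for condition number $K$, and that this factor is exact (Theorem \ref{thm:slopes}).
\end{enumerate}
The upper bounds hold for every $\lambda$, $k$ and $p$. In particular they apply to best subset selection.

\subsubsection*{Paper structure}
Section \ref{sec:basic} collects basic facts. Sections \ref{sec:concave}, \ref{sec:gap} and \ref{sec:slopes} treat the three contributions in order, and Section \ref{sec:conc} concludes. The extremal constructions and the calculations for one example are in Appendix \ref{app:proof}.

\section{Structural properties}\label{sec:basic}

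This section records the first-order conditions used throughout, and a formula for the designs that appear in our lower bounds.

\subsection{Basic observations}

As noted in \cite[Sec.~4.2]{bcm},
\begin{equation}\label{eqn:clip}
\sum_l\min\{\lambda|\beta_l|,\mu\}=\min_{0\leq k\leq p}\{\lambda T_k(\bb)+\mu k\}.
\end{equation}
Hence the clipped Lasso problem has optimal value $\min_k(z_k+\mu k)$. Also,
$$T_k(\bb)=\min_{|S|=k}\sum_{l\notin S}|\beta_l|.$$
Thus, if $\bb$ solves $\TL{\lambda,k}$ and $S$ indexes $k$ of its largest entries in magnitude, then $\bb$ minimizes $L(\bb)+\lambda\sum_{l\notin S}|\beta_l|$.

A Lasso problem with nonnegative weights attains its minimum, since it can be written as a convex quadratic program that is bounded below. Whenever we use the existence of a minimizer, the problem is a minimum of finitely many such problems, possibly with added constants or with some coordinates fixed at zero.

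Set $\barl=\|\y\|_2\max_l\|\x_l\|_2$.

\begin{lemma}\label{lem:slope}
Let $\rho_1,\ldots,\rho_p$ be concave penalties and let $\bb$ minimize $L(\bb)+\sum_l\rho_l(|\beta_l|)$. If $\beta_l\neq0$, then $\rho_l$ is differentiable at $|\beta_l|$ and
$$\rho_l'(|\beta_l|)=\sgn(\beta_l)\langle\x_l,\y-\X\bb\rangle\leq\barl.$$
\end{lemma}

\begin{proof}
Let $g=\sgn(\beta_l)\langle\x_l,\y-\X\bb\rangle$. Optimality in coordinate $l$ shows that the right derivative of $\rho_l$ at $|\beta_l|$ is at least $g$ and the left derivative is at most $g$. By concavity both equal $g$. Comparison with $\mb0$ gives $\|\y-\X\bb\|_2\leq\|\y\|_2$, so $g\leq\barl$.
\end{proof}

The lemma contains the known exactness property \cite[Thm.~2.3]{bcm}, \cite[Thm.~2.1]{abn}: for $\lambda>\barl$, the solutions of $\TL{\lambda,k}$ are exactly the minimizers of $L$ subject to $\|\bb\|_0\leq k$.

\subsection{Rank-one designs}

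\begin{lemma}\label{lem:rankone}
Let $\X=(\I+\mb h\mb h')^{-1/2}$ and $\y=\X\mb b$. For every $T\subseteq\{1,\ldots,p\}$,
$$\min_{\bb:\,\bb_T=\mb0}2L(\bb)=\min_{t\in\R}\Big\{t^2+\sum_{l\in T}(b_l-th_l)^2\Big\}=\|\mb b_T\|_2^2-\frac{\langle\mb h_T,\mb b_T\rangle^2}{1+\|\mb h_T\|_2^2}.$$
\end{lemma}

\begin{proof}
For any $\mb c$, the Sherman--Morrison formula gives $\|\X\mb c\|_2^2=\min_t\{t^2+\|\mb c-t\mb h\|_2^2\}$. Take $\mb c=\mb b-\bb$, minimize over the entries of $\bb$ outside $T$, and then minimize over $t$.
\end{proof}

\section{Connection to concave penalties}\label{sec:concave}

We first show that one family of trimmed penalties covers every concave penalty. We then turn to the converse, which is our first main result.

\subsection{From concave penalties to trimmed penalties}

For $0\leq w_1\leq\cdots\leq w_p$, let $T_{\mb w}(\bb)=\sum_iw_i|\beta_{(i)}|$ be the weighted trimmed Lasso of \cite{hsy,bcm}. The containment in \cite[Thm.~4.1]{bcm} applies to bounded penalties and uses a different trimmed penalty for each. Tangent majorization, as used in \cite{zouli}, removes both restrictions.

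\begin{proposition}\label{prop:contain}
If a concave penalty $\rho$ produces $\bbs$, then $\bbs$ minimizes $L+T_{\mb w}$ for some $\mb w$.
\end{proposition}

\begin{proof}
Let $s=\|\bbs\|_0$. Put $w_i=\rho'(|\beta^*_{(i)}|)$ for $i\leq s$ and $w_i=\barl+1$ for $i>s$. By Lemma \ref{lem:slope} these weights exist and are nondecreasing. Since $T_{\mb w}(\bb)$ is the minimum of $\sum_iw_i|\beta_{\pi(i)}|$ over permutations $\pi$, the function $L+T_{\mb w}$ has a minimizer $\widetilde\bb$, and Lemma \ref{lem:slope} gives $\|\widetilde\bb\|_0\leq s$. The tangent inequalities at the points $|\beta^*_{(i)}|$, $i\leq s$, now yield
$$(L+T_{\mb w})(\widetilde\bb)-(L+T_{\mb w})(\bbs)\geq F_\rho(\widetilde\bb)-F_\rho(\bbs)\geq0.\qedhere$$
\end{proof}

\subsection{The converse}

A concave penalty can charge separately for a coefficient being nonzero and for its being large. We therefore track two counts. For $(k,s)\in\{0,\ldots,p\}^2$, define
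$$z(k,s)=\min_{\|\bb\|_0\leq s}L(\bb)+\lambda T_k(\bb).$$
This table is nonincreasing in each argument. Its entries $z(k,p)$ are the values $z_k$, and its diagonal holds the best subset values.

\begin{theorem}\label{thm:concave}
Let $\bbs$ solve $\TL{\lambda,\ell}$, and put $s^*=\|\bbs\|_0$ and $k^*=\min\{\ell,s^*\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item Some concave penalty produces $\bbs$.
\item For some $\mu,\nu\geq0$, the penalty $\rho_{\mu,\nu}(t)=\min\{\lambda t,\mu\}+\nu I\{t>0\}$ produces $\bbs$.
\item A sum of two clipped Lasso penalties produces $\bbs$.
\item Whenever $(k^*,s^*)=\sum_{a=1}^3\theta_a(k_a,s_a)$ is a convex combination of points of $\{0,\ldots,p\}^2$,
\begin{equation}\label{eqn:conv2}
z(k^*,s^*)\leq\sum_{a=1}^3\theta_a\,z(k_a,s_a).
\end{equation}
\end{enumerate}
\end{theorem}

In (a) the penalty ranges over an infinite-dimensional class and may depend on $\X$, $\y$ and $\bbs$. The theorem reduces this class to two parameters. The reason is that stationarity allows $\rho$ only the slopes $0$ and $\lambda$ at the nonzero entries of $\bbs$.

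\begin{proof}
Since $T_{k^*}(\bbs)=T_\ell(\bbs)$, we have
$$z_\ell\leq z_{k^*}\leq z(k^*,s^*)\leq L(\bbs)+\lambda T_{k^*}(\bbs)=z_\ell.$$
So all these quantities agree, and $\bbs$ solves $\TL{\lambda,k^*}$.

\emph{(a) implies (d).} If $k^*=0$, then $k_a=0$ whenever $\theta_a>0$, and \eqref{eqn:conv2} follows from $z(0,s)\geq z_0=z(0,s^*)$.

Suppose that $k^*\geq1$ and that $\rho$ produces $\bbs$. Let $S$ index $k^*$ largest entries of $\bbs$ in magnitude, and let $S'$ be the rest of its support. Apply Lemma \ref{lem:slope} both to $F_\rho$ and to $L+\lambda\sum_{l\notin S}|\beta_l|$. This gives
\begin{equation}\label{eqn:twoslopes}
\rho'(|\beta_l^*|)=0\quad(l\in S),\qquad\rho'(|\beta_l^*|)=\lambda\quad(l\in S').
\end{equation}
By concavity, $\rho$ has a maximum $M$, attained at $|\beta_l^*|$ for every $l\in S$.

If $S'$ is empty, put $\nu=M$ and $\mu=0$. Otherwise, the tangents to $\rho$ at the points $|\beta_l^*|$, $l\in S'$, have the same slope and majorize $\rho$. They therefore coincide with one line $\nu+\lambda t$. Evaluating at $t=0$ gives $\nu\geq0$, and we put $\mu=M-\nu>0$. In both cases,
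\begin{equation}\label{eqn:major}
\rho\leq\rho_{\mu,\nu},\qquad\sum_l\rho(|\beta_l^*|)=\lambda T_{k^*}(\bbs)+\mu k^*+\nu s^*.
\end{equation}
Now let $\bb$ attain $z(k,s)$. By \eqref{eqn:clip} and \eqref{eqn:major}, the inequality $F_\rho(\bbs)\leq F_\rho(\bb)$ implies
\begin{equation}\label{eqn:support}
z(k^*,s^*)+\mu k^*+\nu s^*\leq z(k,s)+\mu k+\nu s.
\end{equation}
This holds for every $(k,s)$, and averaging gives \eqref{eqn:conv2}.

\emph{(d) implies (b).} Consider the linear program that minimizes $\E\,z(k,s)$ over probability distributions on the grid with $\E k\leq k^*$ and $\E s\leq s^*$. Moving mass from $(k,s)$ to $(p,s)$ or to $(k,p)$ does not increase the objective, so we may require equality in both constraints. The resulting program has a basic optimal solution with at most three atoms. By (d), the optimal value is $z(k^*,s^*)$.

Linear programming duality, applied to the inequality form, gives $\mu,\nu\geq0$ for which \eqref{eqn:support} holds on the whole grid. By \eqref{eqn:clip}, the left side of \eqref{eqn:support} is at least $F_{\rho_{\mu,\nu}}(\bbs)$, and the minimum of the right side is at most $\inf F_{\rho_{\mu,\nu}}$. This proves (b).

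\emph{(b) implies (c).} Fix $\Lambda>\barl$ and let $\widetilde\rho(t)=\min\{\lambda t,\mu\}+\min\{\Lambda t,\nu\}$, so that $\widetilde\rho\leq\rho_{\mu,\nu}$. Let $\widetilde\bb$ minimize $F_{\widetilde\rho}$. By Lemma \ref{lem:slope}, no entry satisfies $0<\Lambda|\widetilde\beta_l|<\nu$. Hence the two penalties agree on the entries of $\widetilde\bb$, and
$$F_{\widetilde\rho}(\widetilde\bb)=F_{\rho_{\mu,\nu}}(\widetilde\bb)\geq F_{\rho_{\mu,\nu}}(\bbs)\geq F_{\widetilde\rho}(\bbs).$$
Finally, (c) is a special case of (a).
\end{proof}

Two special cases are one-dimensional. The first contains \cite[Thm.~4.2]{bcm}. The second shows that, for $\lambda>\barl$, the $\ell_0$ analysis of \cite{nikolova} settles the question for all concave penalties.

\begin{corollary}\label{cor:special}
In the setting of Theorem \ref{thm:concave}, the following hold.
\begin{enumerate}[(a)]
\item Condition \eqref{eqn:conv} at $k=k^*$ holds if and only if a clipped Lasso penalty of slope $\lambda$ produces $\bbs$, and if and only if a concave penalty with $\rho(t)\leq\lambda t$ for all $t$ produces $\bbs$. If $s^*>k^*$ and the condition fails, no clipped Lasso penalty of any slope produces $\bbs$.
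\item If $s^*=k^*$, then a concave penalty produces $\bbs$ if and only if $\nu I\{t>0\}$ does for some $\nu\geq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Under \eqref{eqn:conv}, the nonincreasing sequence $(z_k)$ has a supporting line at $k^*$ with slope $-\mu\leq0$. By \eqref{eqn:clip}, $\min\{\lambda t,\mu\}$ then produces $\bbs$. Conversely, let a concave $\rho(t)\leq\lambda t$ produce $\bbs$. The condition is vacuous if $k^*=0$. Otherwise \eqref{eqn:major} holds with $\nu=0$ and $\mu=M$, and \eqref{eqn:support} with $s=p$ gives \eqref{eqn:conv}. For the last claim, if $s^*>k^*\geq1$, then \eqref{eqn:twoslopes} forces the slope of a clipped Lasso penalty producing $\bbs$ to be $\lambda$.

(b) If $\bbs=\mb0$, take $\nu=L_0$. Otherwise the proof above gives $\rho\leq\rho_{0,M}$ with equality on the entries of $\bbs$, so $\rho_{0,M}$ also produces $\bbs$.
\end{proof}

\begin{obs}\label{obs:ties}
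In \cite[Thm.~4.2]{bcm}, condition \eqref{eqn:conv} is stated with strict inequality and with $\mu>0$. Strictness is sufficient but not necessary. For $\X=\I_2$, $\y=(1,1)$ and $\lambda=1$, we have $(z_0,z_1,z_2)=(1,\frac12,0)$, yet $\min\{t,\frac12\}$ produces the solution $(1,0)$ of $\TL{1,1}$.
\end{obs}

The second dimension in Theorem \ref{thm:concave} cannot be dropped.

\begin{example}\label{eg:two}
Let $\lambda=1$, $\ell=1$, and
$$\X=\begin{pmatrix}1&-1/4&0\\0&1/4&0\\0&0&1\end{pmatrix},\qquad\y=\begin{pmatrix}7\\4\\4\end{pmatrix}.$$
The trimmed Lasso solution is $\bbs=(7,0,3)$, and $(z_0,z_1,z_2)=(18,11.5,3.5)$. Condition \eqref{eqn:conv} fails, so by Corollary \ref{cor:special} no clipped Lasso penalty of any slope produces $\bbs$. However, $\rho_{6,3}$ does. The calculations are in Appendix \ref{app:proof}.
\end{example}

\section{The distance to separable penalties}\label{sec:gap}

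We now ask how close to optimal a trimmed Lasso solution can be made by a good choice of penalty. Section \ref{ssec:upper} gives an upper bound using the clipped Lasso. Section \ref{ssec:lower} shows that no other penalty does better in the worst case.

Define
$$\gap_\rho(\bb)=F_\rho(\bb)-\inf F_\rho.$$
Assume that $p\geq2$ and that $\X$ has full column rank; Observation \ref{obs:highdim} relaxes the latter. Let $\mb C$ be the correlation matrix, $C_{lm}=\langle\x_l,\x_m\rangle/(\|\x_l\|_2\|\x_m\|_2)$, and put
$$\omega=\max_{l\neq m}|C_{lm}|,\qquad\kappa(\X)=\frac{1+\omega}{\lambda_{\min}(\mb C)}.$$
Then $\kappa(\X)\geq1$, with equality exactly when the columns are orthogonal. It does not change when columns are rescaled, and it is at most both $2/\lambda_{\min}(\mb C)$ and the condition number of $\mb C$. For $\zeta\in[0,1]$ let
$$D_\kappa(\zeta)=\zeta-\frac{\zeta}{\kappa-(\kappa-1)\zeta}.$$
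Differentiation shows that $D_\kappa$ has maximum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, attained at $\zeta=\sqrt\kappa/(\sqrt\kappa+1)$.

\subsection{An upper bound}\label{ssec:upper}

\begin{theorem}\label{thm:upper}
Let $\kappa=\kappa(\X)$ and $\lambda>0$. For all $0\leq i<k<j\leq p$,
\begin{equation}\label{eqn:chord}
\frac{j-k}{j-i}\,z_i+\frac{k-i}{j-i}\,z_j\;\geq\;\frac{L_0\,z_k}{\kappa L_0-(\kappa-1)z_k}.
\end{equation}
Consequently, for every $k\in\{0,\ldots,p\}$ there is a clipped Lasso penalty $\rho$ of slope $\lambda$ such that every solution $\bbs$ of $\TL{\lambda,k}$ satisfies
\begin{equation}\label{eqn:gap}
\gap_\rho(\bbs)\leq D_\kappa(z_k/L_0)\,L_0\leq\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,L_0.
\end{equation}
\end{theorem}

Inequality \eqref{eqn:chord} is a version of \eqref{eqn:conv} that always holds. It reduces to \eqref{eqn:conv} when $\kappa=1$.

The proof mixes the solutions at levels $i$ and $j$ into a fractional solution and rounds it to level $k$. We use the pairwise dependent rounding of Srinivasan \cite{srinivasan}. Because each of its steps moves only two coordinates, the cost involves $1+\omega$ rather than $\lambda_{\max}(\mb C)$. Write $d_l=(1+\omega)\|\x_l\|_2^2$, and let $\circ$ denote the entrywise product.

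\begin{lemma}\label{lem:round}
Let $\mb q\in[0,1]^p$ have an integer sum. There is a random $\boldsymbol\eta\in\{0,1\}^p$ with $\sum_l\eta_l=\sum_lq_l$ and $\E\boldsymbol\eta=\mb q$ such that, for every $\mb e\in\R^p$,
$$\E\|\X((\boldsymbol\eta-\mb q)\circ\mb e)\|_2^2\leq\sum_ld_lq_l(1-q_l)e_l^2.$$
\end{lemma}

\begin{proof}
Start at $\mb q$. While some entry is fractional, at least two are. Raise one and lower the other by the same amount until one of them reaches $0$ or $1$, choosing the direction at random so that the step has mean zero. This defines a martingale that reaches a binary vector $\boldsymbol\eta$ in at most $p$ steps $\boldsymbol\delta_t$.

Every $\mb c$ with at most two nonzero entries satisfies $\|\X\mb c\|_2^2\leq\sum_ld_lc_l^2$. By orthogonality of martingale increments, the expectation in the statement equals
$$\sum_t\E\|\X(\boldsymbol\delta_t\circ\mb e)\|_2^2\leq\sum_ld_le_l^2\sum_t\E\delta_{t,l}^2=\sum_ld_le_l^2\Var(\eta_l).\qedhere$$
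\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mb u$ and $\mb v$ solve the trimmed Lasso at levels $i$ and $j$, with unpenalized sets $A$ and $B$ of sizes $i$ and $j$. Let the random pair $(\mb U,\boldsymbol\chi)$ equal $(\mb u,\one_{A^c})$ with probability $(j-k)/(j-i)$, and $(\mb v,\one_{B^c})$ otherwise. Then $\mb q=\E\boldsymbol\chi$ has sum $p-k$, and the left side of \eqref{eqn:chord} is
$$\widehat z=\E\Big[L(\mb U)+\lambda\sum_l\chi_l|U_l|\Big].$$
For $\mb r\in\R^n$ write $\boldsymbol\xi=\X'\mb r$. Call $\mb r$ \emph{admissible} if $|\xi_l|\leq\lambda q_l$ for all $l$, and set
$$\Phi(\mb r)=\langle\y,\mb r\rangle-\tfrac12\|\mb r\|_2^2,\qquad V(\mb r)=\frac12\sum_{l:\,q_l>0}\frac{1-q_l}{q_l}\,\frac{\xi_l^2}{d_l}.$$

\emph{Step 1: every admissible $\mb r$ satisfies $\widehat z\geq\Phi(\mb r)-\kappa V(\mb r)$.}
We have $\X'\X\succeq\diag(d_l)/\kappa$, and $L(\bb)\geq\Phi(\mb r)-\langle\boldsymbol\xi,\bb\rangle$ for all $\bb$. Therefore
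\begin{equation}\label{eqn:var}
\E L(\mb U)=L(\E\mb U)+\tfrac12\E\|\X(\mb U-\E\mb U)\|_2^2\geq\Phi(\mb r)-\sum_l\xi_l\,\E U_l+\sum_l\frac{d_l}{2\kappa}\Var(U_l).
\end{equation}
If $q_l=0$, then $\xi_l=0$. If $q_l>0$, then admissibility, the bound $\Cov(\chi_l,U_l)^2\leq q_l(1-q_l)\Var(U_l)$, and the arithmetic--geometric mean inequality give
\begin{align*}
\lambda\E[\chi_l|U_l|]\geq\frac{\xi_l}{q_l}\E[\chi_lU_l]&=\xi_l\,\E U_l+\frac{\xi_l}{q_l}\Cov(\chi_l,U_l)\\
&\geq\xi_l\,\E U_l-\frac{d_l}{2\kappa}\Var(U_l)-\frac{\kappa(1-q_l)\xi_l^2}{2q_ld_l}.
\end{align*}
Adding these inequalities to \eqref{eqn:var} proves the claim.

\emph{Step 2: some admissible $\mb r$ satisfies $z_k\leq\Phi(\mb r)-V(\mb r)$.}
Let $(\bb,\mb e)$ attain
$$f=\min_{\bb,\mb e}\;L(\bb+(\one-\mb q)\circ\mb e)+\lambda\sum_lq_l|\beta_l|+\frac12\sum_ld_lq_l(1-q_l)e_l^2,$$
which is a weighted Lasso problem with an augmented design. Take $\boldsymbol\eta$ from Lemma \ref{lem:round} and put $\mb W=\bb+(\one-\boldsymbol\eta)\circ\mb e$. Exactly $p-k$ entries of $\boldsymbol\eta$ equal one, and $\mb W$ agrees with $\bb$ on them. So $T_k(\mb W)\leq\sum_l\eta_l|\beta_l|$, and the lemma gives
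$$z_k\leq\E[L(\mb W)+\lambda T_k(\mb W)]\leq f.$$

Let $\mb r=\y-\X(\bb+(\one-\mb q)\circ\mb e)$. Optimality in $\bb$ shows that $\mb r$ is admissible and that $\lambda q_l|\beta_l|=\xi_l\beta_l$. Optimality in $\mb e$ gives $e_l=\xi_l/(d_lq_l)$ whenever $0<q_l<1$. Hence
$$\sum_ld_lq_l(1-q_l)e_l^2=\langle\boldsymbol\xi,(\one-\mb q)\circ\mb e\rangle=2V(\mb r),\qquad\langle\boldsymbol\xi,\bb\rangle=\langle\mb r,\y-\mb r\rangle-2V(\mb r).$$
Substituting, we get $f=\Phi(\mb r)-V(\mb r)$.

\emph{Step 3: rescaling.}
If $\kappa=1$, the two steps already give \eqref{eqn:chord}. Otherwise take $\mb r$ from Step 2. For $t\in[0,1]$ the vector $t\mb r$ is admissible, so
\begin{align*}
\widehat z&\geq\Phi(t\mb r)-\kappa t^2\big(\Phi(\mb r)-z_k\big)\\
&=\kappa t^2z_k-(\kappa t-1)\langle\y,t\mb r\rangle+\frac{\kappa-1}{2}\|t\mb r\|_2^2\;\geq\;\kappa t^2z_k-\frac{(\kappa t-1)^2}{\kappa-1}L_0.
\end{align*}
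The choice $t=L_0/(\kappa L_0-(\kappa-1)z_k)$ lies in $(0,1]$ and makes the last expression equal to $tz_k$. This is \eqref{eqn:chord}.

To deduce \eqref{eqn:gap}, let $\check z$ be the lower convex envelope of the sequence $(z_k)$. Its value at $k$ is either $z_k$ or the value of a chord, so $z_k-\check z_k\leq D_\kappa(z_k/L_0)L_0$. The envelope is nonincreasing and so has a supporting line at $k$ with slope $-\mu\leq0$. For $\rho(t)=\min\{\lambda t,\mu\}$, identity \eqref{eqn:clip} gives $\inf F_\rho\geq\check z_k+\mu k$ and $F_\rho(\bbs)\leq z_k+\mu k$.
\end{proof}

\begin{obs}\label{obs:highdim}
Full column rank is used only in \eqref{eqn:var}, where $\mb U-\E\mb U$ is a multiple of $\mb u-\mb v$. Thus \eqref{eqn:chord} remains true when $p>n$, with $\kappa=(1+\omega)/\lambda_{\min}(\mb C_{JJ})$, for any nonempty $J$ containing the support of $\mb u-\mb v$ such that $\mb C_{JJ}$ is nonsingular. For $\lambda>\barl$ that support has at most $i+j$ elements.
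\end{obs}

\subsection{Lower bounds for arbitrary penalties}\label{ssec:lower}

Our lower bounds need no regularity of $\rho$. They compare $\bbs$ with a mixture of vectors in which each magnitude occurs, on average, as often as it does in $\bbs$. Every separable penalty then cancels, and only the losses remain. We begin with an equicorrelated design.

\begin{proposition}\label{prop:equi}
Let $p\geq2$ and $\kappa>1$. Let $\X'\X=\I-(1-\kappa^{-1})\one\one'/p$ and $\y=\X\one$. Then $\kappa(\X)=\kappa$, and the following hold for every $0<k<p$.
\begin{enumerate}[(a)]
\item For every $\lambda>0$, no penalty produces any solution of $\TL{\lambda,k}$.
\item Let $\lambda>\barl$, $\theta=k/p$ and $a=1/(\theta+\kappa(1-\theta))$. Then \eqref{eqn:chord} is an equality for $i=0$ and $j=p$. Every solution $\bbs$ of $\TL{\lambda,k}$ satisfies $\gap_\rho(\bbs)\geq(\kappa-1)\theta(1-\theta)a^2L_0$ for every penalty $\rho$.
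\end{enumerate}
\end{proposition}

\begin{proof}
Let $g=1-(1-\kappa^{-1})/p$ be the common diagonal entry of $\X'\X$. Then $1+\omega=1/g$ and $\lambda_{\min}(\mb C)=1/(\kappa g)$, so $\kappa(\X)=\kappa$. Also $L_0=p/(2\kappa)$.

If the entries of $\bb$ have mean $m$ and variance $v$, then $L(\bb)=\frac p2(v+(m-1)^2/\kappa)$. It follows that, for every $\rho$,
\begin{equation}\label{eqn:mix}
F_\rho(\bb)-\frac1p\sum_lF_\rho(\beta_l\one)=(\kappa-1)L_0\,v.
\end{equation}
So a penalty can produce only multiples of $\one$. Suppose that $c\one$ solves $\TL{\lambda,k}$. Stationarity in an unpenalized coordinate gives $c=1$. The residual then vanishes, which contradicts Lemma \ref{lem:slope} in a penalized coordinate. This proves (a).

For (b), least squares on any $k$-set $S$ gives $a\one_S$, with loss $(1-\theta a)L_0$. Thus
\begin{equation}\label{eqn:zeta}
\zeta:=\frac{z_k}{L_0}=\kappa(1-\theta)a,\qquad\frac{\zeta}{\kappa-(\kappa-1)\zeta}=1-\theta.
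\end{equation}
Since $z_0=L_0$ and $z_p=0$, equality holds in \eqref{eqn:chord}. The bound on the gap is \eqref{eqn:mix} with $v=\theta(1-\theta)a^2$.
\end{proof}

Thus, in every dimension, there are designs arbitrarily close to orthonormal on which all intermediate levels of the trimmed Lasso escape all separable penalties.

The gap in (b) is smaller than the bound \eqref{eqn:gap}, because an arbitrary penalty can tell the magnitude $a$ in $\bbs$ from the magnitude $1$ in the least squares solution. Rescaling the columns along a geometric progression removes this advantage. It gives the following theorem, proved in Appendix \ref{app:proof}.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $\lambda>0$, $\zeta\in(0,1)$ and $\epsilon>0$. There are $\X$, $\y$ and $k$ with $\kappa(\X)=\kappa$ and $|z_k/L_0-\zeta|<\epsilon$ such that $\TL{\lambda,k}$ has a unique solution $\bbs$, and
$$\gap_\rho(\bbs)\geq(D_\kappa(\zeta)-\epsilon)L_0\qquad\text{for every penalty }\rho.$$
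\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} give the exact minimax value.

\begin{corollary}\label{cor:minimax}
Fix $\kappa\geq1$ and $\lambda>0$. Let the supremum range over all dimensions, all data with $\kappa(\X)=\kappa$, all $k$, and all solutions $\bbs$ of $\TL{\lambda,k}$. Then
$$\sup\;\inf_\rho\;\frac{\gap_\rho(\bbs)}{\frac12\|\y\|_2^2}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
whether $\rho$ ranges over all penalties or only over clipped Lasso penalties of slope $\lambda$.
\end{corollary}

\section{How far convexity can fail}\label{sec:slopes}

Theorem \ref{thm:upper} measures the failure of \eqref{eqn:conv} on the scale of $L_0$. We now measure it on the scale of the individual decrements $\Delta_k=z_{k-1}-z_k$, which may be much smaller. Condition \eqref{eqn:conv} holds at every $k$ exactly when these decrements are nonincreasing. For $K\geq1$ put
$$R(K)=\big(\sqrt{K+1}+\sqrt K\big)\big(\sqrt{K+1}-1\big).$$
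Then $R(1)=1$, and $R(K)\sim2K$ as $K\to\infty$.

\begin{theorem}\label{thm:slopes}
Suppose that $\X'\X$ is nonsingular with condition number at most $K$. For every $\y$, every $\lambda>0$, and all $1\leq i<j\leq p$,
\begin{equation}\label{eqn:slopes}
\Delta_j\leq R(K)^2\,\Delta_i.
\end{equation}
For every $K>1$ and $\lambda>0$, the factor $R(K)^2$ cannot be replaced by a smaller constant independent of $p$, even when $j=i+1$.
\end{theorem}

Averaging \eqref{eqn:slopes} gives
$$\frac{z_k-z_j}{j-k}\leq R(K)^2\,\frac{z_i-z_k}{k-i}\qquad(i<k<j).$$
Without the factor $R(K)^2$, this is exactly \eqref{eqn:conv}. We prove the inequality here and its sharpness in Appendix \ref{app:proof}.

\begin{proof}[Proof of \eqref{eqn:slopes}]
By continuity of $R$ we may assume that $K>1$. Multiplying $\X$ and $\lambda$ by the same positive constant leaves each $z_k$ unchanged, so we may assume that $\mb G=\X'\X$ satisfies $\I/K\preceq\mb G\preceq\I$.

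We first decouple the coordinates by a standard completion of the square. Let
$$\mb N=(\I-\mb G)^{1/2},\qquad\mb w(\mb m)=\X'\y+\mb N\mb m,\qquad Q(\mb m)=L_0+\tfrac12\|\mb m\|_2^2-\tfrac12\|\mb w(\mb m)\|_2^2.$$
Expanding shows that
$$Q(\mb m)+\tfrac12\|\bb-\mb w(\mb m)\|_2^2=L(\bb)+\tfrac12\|\mb m-\mb N\bb\|_2^2.$$
Let $\psi(t)=\min_b\{\frac12(t-b)^2+\lambda|b|\}$ be the Huber function. Minimizing over $\bb$ and $\mb m$ in either order gives
$$z_k=\min_{|S|=k}\min_{\mb m}H_S(\mb m),\qquad H_S(\mb m)=Q(\mb m)+\sum_{l\notin S}\psi(w_l(\mb m)).$$
The function $\psi$ is convex and differentiable with $(\psi')^2\leq2\psi$, so $\sqrt{2\psi}$ is $1$-Lipschitz. The Hessian of $Q$ is $\mb G$, and $\mb G\succeq\sigma\mb N^2$ with $\sigma=1/(K-1)$.

Let $(A,\mb m_A)$ be optimal at level $i-1$ and $(B,\mb m_B)$ at level $j$. Put $\mb u=\mb w(\mb m_A)$, $\mb v=\mb w(\mb m_B)$, $P=B\setminus A$ and $O=A\setminus B$. The set $P$ is nonempty. For $l\in P$, adding $l$ to $A$ or deleting it from $B$ shows that
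\begin{equation}\label{eqn:marg}
\psi(u_l)\leq\Delta_i,\qquad\psi(v_l)\geq\Delta_j.
\end{equation}
Define
$$a^2=2\sum_{l\in P}\psi(u_l),\quad b^2=2\sum_{l\in O}\psi(v_l),\quad\delta_P=\|\mb v_P-\mb u_P\|_2,\quad\delta_O=\|\mb v_O-\mb u_O\|_2,$$
with $a,b\geq0$. Let $H=H_{A\cup B}$ and $\Gamma=H(\mb m_B)-H(\mb m_A)$.

Since $\mb m_A$ minimizes $H_A=H+\sum_{l\in P}\psi(w_l)$, we have
$$\langle\nabla H(\mb m_A),\mb m_B-\mb m_A\rangle=-\sum_{l\in P}\psi'(u_l)(v_l-u_l)\geq-a\delta_P.$$
As $H-Q$ is convex and $\mb G\succeq\sigma\mb N^2$, this gives the first inequality below. The second follows in the same way at $\mb m_B$, and the third restates $z_j\leq z_{i-1}$:
$$\Gamma\geq-a\delta_P+\frac\sigma2(\delta_P^2+\delta_O^2),\qquad-\Gamma\geq-b\delta_O+\frac\sigma2(\delta_P^2+\delta_O^2),\qquad\frac{a^2-b^2}{2}\geq\Gamma.$$
Let $\tau=1/\sqrt K$, so that $\sigma=\tau^2/(1-\tau^2)$. Adding the three inequalities with weights $2$, $2\tau$ and $2(1-\tau)$ eliminates $\Gamma$:
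$$\frac{\tau^2}{1-\tau}(\delta_P^2+\delta_O^2)\leq2a\delta_P+2\tau b\delta_O+(1-\tau)(a^2-b^2).$$
Since $2\tau b\delta_O\leq\tau^2\delta_O^2/(1-\tau)+(1-\tau)b^2$, it follows that
$$\frac{\tau^2}{1-\tau}\delta_P^2\leq2a\delta_P+(1-\tau)a^2.$$
Solving this quadratic inequality gives
$$\delta_P\leq\frac{(1-\tau)(1+\sqrt{1+\tau^2})}{\tau^2}\,a=(\sqrt K-1)(\sqrt K+\sqrt{K+1})\,a=(R(K)-1)a.$$
Finally, \eqref{eqn:marg} and the Lipschitz property of $\sqrt{2\psi}$ yield
$$2|P|\Delta_j\leq2\sum_{l\in P}\psi(v_l)\leq(a+\delta_P)^2\leq R(K)^2a^2\leq2|P|R(K)^2\Delta_i.\qedhere$$
\end{proof}

\section{Conclusions}\label{sec:conc}

We have extended the comparison of \cite{bcm} from the clipped Lasso to whole classes of separable penalties. For exact reproduction of a trimmed Lasso solution, two clipped Lasso penalties do everything that concave penalties can do. For approximate reproduction, one clipped Lasso penalty matches arbitrary penalties in the worst case. The convexity criterion itself holds up to an exact factor determined by the condition number.

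One constant remains undetermined. The designs in Theorem \ref{thm:lower} have columns of unequal norms. If equal norms are required, Proposition \ref{prop:equi} with $k/p\to\kappa/(\kappa+1)$ gives the lower bound $(\kappa-1)/(4\kappa)$ in Corollary \ref{cor:minimax}. This is within a factor of four of the upper bound and agrees with it to first order as $\kappa\to1$, but we do not know the exact value for that subclass. All our results concern global minimizers, and it would also be useful to compare the local minimizers found by practical algorithms.

\appendix

\section{Additional proofs}\label{app:proof}

In both constructions below we may work with best subset selection. Indeed, replacing $\y$ by a small positive multiple makes $\barl<\lambda$. It multiplies the best subset solutions by that factor and all losses by its square, so it does not affect the ratios we compute.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
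The first formula in \eqref{eqn:zeta} maps $\theta\in(0,1)$ continuously onto $(0,1)$. Since $D_\kappa$ is continuous, we may assume that $\zeta$ corresponds to a rational $\theta=k_0/p_0$. Let $a=1/(\theta+\kappa(1-\theta))<1$.

Take $p=Np_0$ and $k=Nk_0$. Divide the coordinates into $N$ groups of size $p_0$, and let $g(l)\in\{1,\ldots,N\}$ be the group of $l$. Let $S$ contain $k_0$ coordinates from each group. For $0<\tau<1-a$, put $c=a+\tau$ and
$$\mb h=\sqrt{(\kappa-1)/p}\;\one,\qquad\X_0=(\I+\mb h\mb h')^{-1/2},\qquad\mb b=\one+\tau\one_S.$$
Our instance is
$$\X=\X_0\diag(c^{-g(l)}),\qquad\y=\X_0\mb b.$$
The matrix $\X_0$ is the design of Proposition \ref{prop:equi}, so $\kappa(\X)=\kappa$.

\emph{The solution.} Rescaling columns does not change the least squares loss on a given support. Let $|T|=p-k$ and $m=|T\cap S|$. By Lemma \ref{lem:rankone}, twice the least loss subject to $\bb_T=\mb0$ is
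$$|T|+2\tau m+\tau^2m-\gamma(|T|+\tau m)^2,\qquad\gamma=\frac{(\kappa-1)/p}{1+(\kappa-1)|T|/p}.$$
This exceeds its value at $m=0$ by $2\tau m(1-\gamma|T|)+\tau^2m(1-\gamma m)$. Since $\gamma m\leq\gamma|T|<1$, the excess is positive for $m\geq1$. Thus $S$ is the unique best subset.

Adding $\tau\one_S$ to $\mb b$ adds $\tau\one_S$ to the fitted coefficients on $S$ and leaves the residual unchanged. So the fit in the design $\X_0$ is $c\one_S$. In the design $\X$, the unique solution is
$$\beta_l^*=c^{g(l)+1}\ \ (l\in S),\qquad\beta_l^*=0\ \ (l\notin S),\qquad\text{with }L(\bbs)=\zeta\,\frac{p}{2\kappa}.$$

\emph{A competitor.} Define $\mb v$ by $v_l=c^{g(l)}$ when $g(l)\geq2$ and $v_l=c^{N+1}$ when $g(l)=1$. Each of the values $c^2,\ldots,c^{N+1}$ occurs $p_0$ times in $\mb v$ and $k_0$ times in $\bbs$. Hence, for every $\rho$,
$$\sum_l\rho(|\beta_l^*|)=\theta\sum_l\rho(|v_l|).$$
This identity is preserved when $\y$, $\bbs$ and $\mb v$ are rescaled together. It implies
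$$\gap_\rho(\bbs)\geq F_\rho(\bbs)-\theta F_\rho(\mb v)-(1-\theta)F_\rho(\mb0)=L(\bbs)-\theta L(\mb v)-(1-\theta)L_0.$$
The right side does not depend on $\rho$.

We have $\X\mb v=\X_0\mb v^0$, where $\mb v^0$ equals $c^N$ on the first group and $1$ elsewhere. Since $\X_0'\X_0\preceq\I$, it follows that $L(\mb v)\leq\frac12\|\mb v^0-\mb b\|_2^2$. Let $\tau\to0$ with $N$ fixed. Then $L_0\to p/(2\kappa)$ and $\limsup L(\mb v)\leq p_0/2$. By \eqref{eqn:zeta}, the lower bound on $\gap_\rho(\bbs)/L_0$ has lower limit at least
$$\zeta-(1-\theta)-\frac{\kappa}{N}=D_\kappa(\zeta)-\frac\kappa N.$$
Choose $N>\kappa/\epsilon$, and then $\tau$ sufficiently small.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem \ref{thm:slopes}]
In this proof write $s=\sqrt K$, $r=\sqrt{K+1}$, $d=r+s-1$ and $R=(r+s)(r-1)$. Define $h_1,h_2>0$ by
$$h_1^2=\frac{s(s-1)(r+s)}{d},\qquad h_2^2=\frac{(s-1)(r-1)}{d}.$$
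Using $r^2=s^2+1$, one checks that
\begin{equation}\label{eqn:UV}
h_1^2+h_2^2=K-1,\qquad U:=1+h_1^2=\frac{rR}{d},\qquad V:=1+h_2^2=\frac{rs}{d}.
\end{equation}

Let $p=2m+2$, and divide the coordinates into a set $P$ of size $m+2$ and a set $O$ of size $m$. Give $(\mb h,\mb b)$ the entries $(h_1,b_1)/\sqrt{m+2}$ on $P$ and $(h_2,b_2)/\sqrt m$ on $O$. Here $b_1=\sqrt U$, and $b_2$ is chosen below. Take $\X=(\I+\mb h\mb h')^{-1/2}$ and $\y=\X\mb b$. The condition number of $\X'\X$ is $1+\|\mb h\|_2^2=K$.

Suppose that fractions $\alpha_1$ of $P$ and $\alpha_2$ of $O$ are fixed at zero. By Lemma \ref{lem:rankone}, twice the least loss is
$$W(\alpha_1,\alpha_2)=\min_t\big\{t^2+\alpha_1(b_1-th_1)^2+\alpha_2(b_2-th_2)^2\big\}.$$
This function is concave in $(\alpha_1,\alpha_2)$, and it is smooth in $(\alpha_1,\alpha_2,b_2)$. Put $\epsilon=1/(m+2)$. The fractions available at level $m+1$ lie on the segment between $(1-\epsilon,0)$ and $(\epsilon,1)$, and both endpoints are available. Hence
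$$2z_{m+1}=\min\{W(1-\epsilon,0),\,W(\epsilon,1)\}.$$
We have $W(1,0)=1$ and $W(0,1)=b_2^2/V$. By the implicit function theorem, for large $m$ we can choose $b_2$ so that the two terms in the minimum are equal, with $b_2\to-\sqrt V$ as $m\to\infty$.

Since $2z_m\leq W(1,0)$ and $2z_{m+2}\leq W(0,1)$, we obtain
$$2\Delta_{m+1}\leq W(1,0)-W(1-\epsilon,0),\qquad2\Delta_{m+2}\geq W(\epsilon,1)-W(0,1).$$
The derivative of $W$ in $\alpha_1$ is $(b_1-th_1)^2$ at the minimizing $t$. At $(1,0)$ this $t$ is $h_1/\sqrt U$, and at $(0,1)$ it tends to $-h_2/\sqrt V$. Therefore
$$2\Delta_{m+1}\leq\epsilon\Big(\frac1U+o(1)\Big),\qquad2\Delta_{m+2}\geq\epsilon\Big(\big(\sqrt U+h_1h_2/\sqrt V\big)^2+o(1)\Big).$$
In particular $\Delta_{m+2}>0$ for large $m$, so $\Delta_{m+1}>0$ by \eqref{eqn:slopes}. Finally, $h_1^2h_2^2=s(s-1)^2R/d^2$ and $U/V=R/s$, so
$$\liminf_{m\to\infty}\frac{\Delta_{m+2}}{\Delta_{m+1}}\geq\Big(U+h_1h_2\sqrt{U/V}\Big)^2=\Big(\frac{rR}{d}+\frac{(s-1)R}{d}\Big)^2=R^2.\qedhere$$
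\end{proof}

\begin{proof}[Calculations for Example \ref{eg:two}]
The problem splits into the blocks $(\beta_1,\beta_2)$ and $\beta_3$. Give each coordinate one of three states: fixed at zero, penalized by $|\beta_l|$, or free. The optimal values for the first block are
$$\begin{array}{l|ccc}
&\beta_2\text{ zero}&\beta_2\text{ penalized}&\beta_2\text{ free}\\\hline
\beta_1\text{ zero}&32.5&32.5&30.25\\
\beta_1\text{ penalized}&14.5&14.5&10\\
\beta_1\text{ free}&8&8&0
\end{array}$$
In the middle column the minimizer has $\beta_2=0$, because $|\langle\x_2,\y-\X\bb\rangle|$ equals $3/4$, $3/4$ and $1$ at the respective minimizers of the first column. For $\beta_3$, the three states give $8$, $3.5$ and $0$.

Thus $z_0=14.5+3.5=18$, $z_1=8+3.5=11.5$ and $z_2=0+3.5=3.5$. The value $z_1$ is attained only at $\bbs=(7,0,3)$, and $z_1>(z_0+z_2)/2=10.75$.

Under $\rho_{6,3}$ the three states carry the additional costs $0$, $3$ and $9$. The minimum for the first block is then $8+9=17$, and for the second it is $3.5+3=6.5$. Their sum is $23.5=F_{\rho_{6,3}}(\bbs)$, so $\rho_{6,3}$ produces $\bbs$.
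\end{proof}

\end{document}
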